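# Fitted Policy Iteration from a Single Trajectory: A Short Proof by Contraction

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, complete proof of the PAC bound of Antos, Szepesvári and Munos for value-iteration based fitted policy iteration trained on one β-mixing trajectory. Each of their three smoothness conditions yields a seminorm, controlled by the $L^2$ norm of the data, in which the discounted transition operators of all policies contract by $\sqrt\gamma$. Error propagation then reduces to three scalar inequalities. The statistical part rests on one counting argument. Only basic dynamic programming and Sauer's lemma are imported. Two of the three clauses of the original theorem are false as printed. We give two-state counterexamples and prove these clauses in the form that the original argument supports. The remaining clause is proved under weaker hypotheses than the printed ones.**

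## I. Introduction

In batch reinforcement learning a controller has to be built from data recorded under some other policy. Antos, Szepesvári and Munos [1] studied this problem for discounted Markovian Decision Problems (MDPs) with continuous states, when the data form one trajectory. Their algorithm is policy iteration, with each policy evaluated by repeated least-squares fits to that same trajectory. Their main theorem says that polynomially many samples give a near-optimal policy under any one of three smoothness conditions on the dynamics.

The proof in [1] has two halves. The first, which is sketched, bounds the error of a fit. It uses a blocking inequality, a covering bound for families of partitions, a covering bound for greedy policies and Haussler's packing theorem. The second unrolls both loops of the algorithm into sums of products of kernels and resolvents. These are normalized into a convex combination and then estimated separately under the different smoothness conditions.

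Our main contribution is to remove this expansion. We weight the distributions reachable in $m$ steps by $\gamma^m$ and take the largest of the resulting $L^2$ norms. In this seminorm every discounted transition operator is a contraction, so the classical supremum-norm argument for policy iteration applies. The smoothness conditions are needed only to compare the seminorm with the norm of the data. In the first half, one count of comparison patterns replaces the three covering and packing results. It gives a single event on which all fits are accurate, however they depend on the data.

The printed theorem needs two corrections. Its supremum-norm clause holds for action values, not for state values. Its last clause requires the data to cover the evaluation distribution. We show that both clauses fail without these changes.

Sections II and III fix the notation and the algorithm. Section IV states and proves the theorem. Section V contains the counterexamples and reviews earlier work, and Section VI concludes.

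## II. Notation

The MDP has states $\mathcal X$, actions $\mathcal A=\{a_1,\dots,a_L\}$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$.

*Assumption 1 (MDP Regularity):* $\mathcal X$ is a compact subset of a Euclidean space, the random rewards lie in $[-\hat R_{\max},\hat R_{\max}]$, and $|r|\le R_{\max}$.

Functions are bounded and measurable, and measures are compared setwise. For a distribution $\mu$ on $\mathcal X$, $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. When $\mu$ is used on $\mathcal X\times\mathcal A$, it is paired with a uniform action. Thus $\|Q\|_\mu^2=\frac1L\sum_j\|Q(\cdot,a_j)\|_\mu^2$.

Unless qualified, a *policy* is a measurable map $\sigma:\mathcal X\to\mathcal A$. We write
$$(Pg)(x,a)=\int g(y)P(dy|x,a),\qquad (P_\sigma g)(x)=(Pg)(x,\sigma(x)),$$
$$(P^\sigma Q)(x,a)=\int Q(y,\sigma(y))P(dy|x,a),\qquad T^\sigma Q=r+\gamma P^\sigma Q .$$
The kernels also act on measures. For example, $\rho P$ is the law of the next state when the state is drawn from $\rho$ and the action is uniform. The *greedy* policy $\hat\pi(\cdot;Q)$ selects the maximizer of $Q(x,\cdot)$ with the smallest index.

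Let $V^\sigma,Q^\sigma$ be the value functions of $\sigma$, and let $V^*,Q^*$ be the suprema over all control strategies. All four are bounded by $R_{\max}/(1-\gamma)$. We use two textbook facts.

*Dynamic programming* [3]. For any bounded measurable $r$,
$$Q^\sigma=r+\gamma PV^\sigma,\quad V^\sigma(x)=Q^\sigma(x,\sigma(x)),\quad Q^*=r+\gamma PV^*,\quad V^*=\max_aQ^*(\cdot,a),\tag{1}$$
and some policy attains $Q^\sigma=Q^*$. In particular, $Q^\sigma=T^\sigma Q^\sigma=(I-\gamma P^\sigma)^{-1}r$.

*Sauer's lemma* [4]. A class of sets of VC-dimension $V$ cuts out at most $(p+1)^V$ subsets of a $p$-point set.

## III. Algorithm

The data are the transitions $Z_t=(X_t,A_t,R_t,X_{t+1})$, $1\le t\le N$, of a trajectory generated by a stochastic stationary behaviour policy $\pi_b$. Let $\mathcal F$ be a class of functions on $\mathcal X$. The class $\mathcal F^L$ consists of those $f$ for which every $f(\cdot,a_j)$ is in $\mathcal F$. Define
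$$\hat L_N(f;Q,\sigma)=\frac1{LN}\sum_{t=1}^N\frac{\big(R_t+\gamma Q(X_{t+1},\sigma(X_{t+1}))-f(X_t,A_t)\big)^2}{\pi_b(A_t|X_t)} .\tag{2}$$

The algorithm starts from any $Q_0$. For $k=0,\dots,K-1$ it sets $\pi_k=\hat\pi(\cdot;Q_k)$ and $Q_k^0=0$, computes
$$Q_k^{m+1}\in\operatorname*{argmin}_{f\in\mathcal F^L}\hat L_N(f;Q_k^m,\pi_k),\qquad 0\le m<M,$$
and puts $Q_{k+1}=Q_k^M$. It returns $\pi_K=\hat\pi(\cdot;Q_K)$. As in [1], we take the minimizers to exist, and the iterates and the suprema below to be measurable.

Suppose that $X_t\sim\nu$ for all $t$ and that $Q$ and $\sigma$ are nonrandom. The regression target in (2) has conditional mean $(T^\sigma Q)(X_t,A_t)$, and the weights make the action uniform. Hence
$$\mathbb E\,\hat L_N(f;Q,\sigma)=\|f-T^\sigma Q\|_\nu^2+\text{(a variance term independent of }f).\tag{3}$$

## IV. Main Result

We first recall the hypotheses of [1].

*Definition 1:* The mixing coefficients of $(Z_t)$ are
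$$\beta_q=\sup_t\,\mathbb E\,\sup_E\big|\mathbb P(E\mid Z_1,\dots,Z_t)-\mathbb P(E)\big|,$$
where $E$ ranges over the events determined by $Z_{t+q},Z_{t+q+1},\dots$

*Assumption 2 (Sample Path Properties):* The process $(X_t)$ is stationary with marginal $\nu$. There are $b,\kappa>0$ and $\bar\beta\ge1$ with $\beta_q\le\bar\beta\exp(-bq^\kappa)$. Finally, $\pi_{\min}:=\inf_{x,a}\pi_b(a|x)>0$.

*Assumption 3 (Capacity):* The members of $\mathcal F$ are bounded in absolute value by $Q_{\max}\ge R_{\max}/(1-\gamma)$. The subgraphs $\{(x,s):f(x)>s\}$, $f\in\mathcal F$, have finite VC-dimension $V_{\mathcal F^+}$. The sets $\{f\ge f'\}$, $f,f'\in\mathcal F$, have finite VC-dimension $V_{\mathcal C_2}$.

*Definition 2:* $\mathcal F^L$ is *$\alpha$-invariant* if $\inf_{f\in\mathcal F^L}\|f-T^{\hat\pi(\cdot;Q')}Q\|_\nu\le\alpha$ for all $Q,Q'\in\mathcal F^L$.

*Definition 3:* Fix a distribution $\rho$ on $\mathcal X$. Let $C(\nu)$, $c(m)$, $K(\rho)$ and $K_\gamma(\rho)$ be the least constants, possibly infinite, for which
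$$P(\cdot|x,a)\le C(\nu)\nu,\qquad \rho P^{\sigma_1}\cdots P^{\sigma_m}\le c(m)\nu,$$
$$\rho P^\sigma\le K(\rho)\rho,\qquad (1-\gamma)\rho(I-\gamma P^\sigma)^{-1}\le K_\gamma(\rho)\rho$$
hold for all states, actions and policies. (Allowing stochastic policies could only increase them.) Put
$$C_2(\rho,\nu)=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m),\qquad C_3(\rho,\nu)=(1-\gamma)^3\sum_{m\ge1}\tbinom{m+1}2\gamma^{m-1}c(m).$$

These constants will be used only through the following notion.

*Definition 4:* A distribution $\mu$ on $\mathcal X$ is *$\Lambda$-covered* if
$$\gamma^m\,\mu P_{\sigma_1}\cdots P_{\sigma_m}\le\Lambda\nu\qquad\text{for all }m\ge0\text{ and all policies }\sigma_1,\dots,\sigma_m.\tag{4}$$

**Theorem 1:** Let Assumptions 1–3 hold, and let $0<\epsilon\le2Q_{\max}$, $0<\delta<1$ and $1\le\Lambda<\infty$. Suppose that $\mathcal F^L$ is $\alpha$-invariant with
$$\alpha=\frac{(1-\gamma)^3\epsilon}{64\sqrt{L\Lambda}},\tag{5}$$
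and that
$$K,M\ge1+\frac2{1-\gamma}\log\frac{36Q_{\max}}{(1-\gamma)^2\epsilon}.\tag{6}$$
There is an $N_0$, polynomial in $L$, $Q_{\max}$, $\hat R_{\max}$, $1/b$, $1/\pi_{\min}$, $V_{\mathcal F^+}$, $V_{\mathcal C_2}$, $1/\epsilon$, $\log(1/\delta)$, $1/(1-\gamma)$ and $\Lambda$, such that for every $N\ge N_0$, with probability at least $1-\delta$,
$$\|V^*-V^{\pi_K}\|_\mu\le\epsilon\qquad\text{for every }\Lambda\text{-covered }\mu.\tag{7}$$
On the same event:

- **(a)** If $\Lambda\ge C(\nu)$, then $\|Q^*-Q^{\pi_K}\|_\infty\le\epsilon$ and $\|V^*-V^{\pi_K}\|_\nu\le\epsilon$.
- **(b)** If $\Lambda\ge C_2(\rho,\nu)/(1-\gamma)^2$, then $\|Q^*-Q^{\pi_K}\|_\rho\le\epsilon$.
- **(c)** If $\rho\le D\nu$ and $\Lambda\ge DK(\rho)K_\gamma(\rho)/(1-\gamma)$, then $\|Q^*-Q^{\pi_K}\|_\rho\le\epsilon$.

For $\epsilon>2Q_{\max}$ the conclusions are trivial. As in [1], $\kappa$ and $\bar\beta$ count as constants. The list in [1] omits $\hat R_{\max}$, which Lemma 6 there assumes to be at most $(1-\gamma)Q_{\max}$. Under that assumption it can be omitted here too.

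Parts (a)–(c) correspond to the three clauses of Theorem 1 of [1]. That theorem assumes $O(\epsilon/(L\log(2/\epsilon)))$-invariance, where the implied constant depends on $\gamma$ and the smoothness constants through its Lemma 7. Condition (5) asks only for order $\epsilon/\sqrt L$. Part (b) gives the printed conclusion without using $C_3$.

Parts (a) and (c) contain the two corrections. In [1] the first clause is printed with $\|V^*-V^{\pi_K}\|_\infty$, although inequality (8) there, from which it is drawn, bounds $\|Q^*-Q^{\pi_K}\|_\infty$. The third is printed with no relation between $\rho$ and $\nu$, although its derivation needs the fitting errors to be small under $\rho$. Proposition 4 refutes both printed versions.

### A. Bounds on the Error of the Fitting Procedure

Let $B=\hat R_{\max}+2Q_{\max}$. This bounds the residuals in (2) whenever $f,Q\in\mathcal F^L$.

**Lemma 2 (all fits at once):** Let Assumptions 1–3 hold, and let $\mathcal F^L$ be $\alpha$-invariant for some $0<\alpha\le B$. Put
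$$d=2LV_{\mathcal F^+}+L^2V_{\mathcal C_2},\qquad \tau=\frac{L\pi_{\min}\alpha^2}{B^2},\qquad q=\Big\lceil\big(b^{-1}\log(2\bar\beta N/\delta)\big)^{1/\kappa}\Big\rceil,$$
and suppose that
$$N\ge40(d+1)\,q\,\tau^{-2}\log(eN/\delta).\tag{8}$$
Then the following holds with probability at least $1-\delta$. For all $Q,Q'\in\mathcal F^L$ and $\sigma=\hat\pi(\cdot;Q')$, every minimizer $\hat f\in\mathcal F^L$ of $\hat L_N(\cdot;Q,\sigma)$ satisfies $\|\hat f-T^\sigma Q\|_\nu\le2\alpha$.

*Proof:* Since $L\pi_{\min}\le1$, we have $\tau\le1$, and so $q\le N$ by (8). For $\phi=(f,Q,Q')\in(\mathcal F^L)^3$ define
$$\ell_\phi(x,a,\hat r,y)=\frac{\pi_{\min}}{\pi_b(a|x)}\left(\frac{\hat r+\gamma Q(y,\hat\pi(y;Q'))-f(x,a)}{B}\right)^2\in[0,1],$$
and write $\bar\ell_\phi=\mathbb E\,\ell_\phi(Z_1)$.

*Counting.* Fix at most $2N$ transitions $(x_i,a^{(i)},\hat r_i,y_i)$. Cut $[-Q_{\max},Q_{\max}]$ into $N$ equal intervals, and let $s$ range over their right endpoints. For each $\phi$, record the outcomes of all comparisons
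$$f(x_i,a)>s,\qquad Q(y_i,a)>s,\qquad Q'(y_i,a)\ge Q'(y_i,a').$$
A record consists of the traces of $2L$ subgraphs and $L^2$ sets of the form $\{f_1\ge f_2\}$, each on at most $2N^2$ points. By Sauer's lemma there are at most $(2N^2+1)^d$ records.

Two triples with the same record choose the same greedy action at every $y_i$. Their residuals therefore differ by at most $4Q_{\max}/N\le2B/N$. So their losses differ by at most $4/N$ at each of the fixed transitions.

*Independent data.* Let $n\le N$, let $Y_1,\dots,Y_n,Y_1',\dots,Y_n'$ be independent copies of $Z_1$, and let $\xi_i$ be independent uniform signs. Put $\Delta=\sup_\phi|\sum_i(\ell_\phi(Y_i)-\bar\ell_\phi)|$. Jensen's inequality and the symmetry between $Y_i$ and $Y_i'$ give
$$\mathbb E\,e^{\tau\Delta}\le\mathbb E\exp\Big(\tau\sup_\phi\Big|\sum_{i=1}^n\xi_i\big(\ell_\phi(Y_i)-\ell_\phi(Y_i')\big)\Big|\Big).$$
Condition on the $2n$ transitions and keep one triple per record. This lowers the supremum by at most $2n\cdot4/N\le8$. Bound the maximum of the exponentials by their sum. Each triple contributes at most $2(\cosh\tau)^n\le2e^{n\tau^2/2}$ to the expectation over the signs. Markov's inequality now gives
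$$\mathbb P(\Delta>n\tau)\le2e^8(2N^2+1)^d\,e^{-n\tau^2/2}.\tag{9}$$

*Dependent data.* Split $\{1,\dots,N\}$ into its $q$ residue classes modulo $q$. Each has some size $n\ge N/(2q)$. By Definition 1, the joint law of the first $j+1$ transitions of a class is within $\beta_q$, on every event, of the law in which the last is independent of the first $j$. By induction, the law of the class is within $n\beta_q$ of that of $(Y_1,\dots,Y_n)$.

Apply (9) to each class and add. We obtain
$$\sup_\phi\Big|\frac1N\sum_{t=1}^N\ell_\phi(Z_t)-\bar\ell_\phi\Big|\le\tau\tag{10}$$
outside an event of probability at most
$$2e^8N(2N^2+1)^d\,e^{-N\tau^2/(4q)}+N\beta_q .$$
By (8) the exponential is at most $(\delta/(eN))^{10(d+1)}$, so the first term is at most $\delta/2$. The choice of $q$ makes the second at most $\delta/2$.

*Conclusion.* The average in (10) equals $(\tau/\alpha^2)\hat L_N(f;Q,\sigma)$. Thus (10) says that $\hat L_N$ is uniformly within $\alpha^2$ of the right-hand side of (3). Every minimizer then satisfies
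$$\|\hat f-T^\sigma Q\|_\nu^2\le\inf_{f\in\mathcal F^L}\|f-T^\sigma Q\|_\nu^2+2\alpha^2\le3\alpha^2.\qquad\blacksquare$$

### B. Propagation of Errors

The next lemma is deterministic.

**Lemma 3:** Suppose that $\|Q_k^{m+1}-T^{\pi_k}Q_k^m\|_\nu\le\eta$ for $1\le k<K$ and $1\le m<M$. Then every $\Lambda$-covered $\mu$ satisfies
$$\|V^*-V^{\pi_K}\|_\mu\le\frac{16\sqrt{L\Lambda}\,\eta}{(1-\gamma)^3}+\frac{18Q_{\max}}{(1-\gamma)^2}\,\gamma^{(\min\{K,M\}-1)/2}.\tag{11}$$

*Proof:* Put $\theta=\sqrt\gamma$. For functions $g$ on $\mathcal X$ define
$$\Gamma g=\gamma\max_a(Pg)(\cdot,a),\qquad \|g\|_\star^2=\sup_{m\ge0}\ \sup_{\sigma_1,\dots,\sigma_m}\gamma^m\!\int g^2\,d(\mu P_{\sigma_1}\cdots P_{\sigma_m}).$$
Being a supremum of $L^2$ norms, $\|\cdot\|_\star$ is a seminorm that is monotone in $|g|$. By (4),
$$\|g\|_\mu\le\|g\|_\star\le\min\{\|g\|_\infty,\ \sqrt\Lambda\,\|g\|_\nu\}.\tag{12}$$
Let $\sigma$ be a policy attaining the maximum in $\Gamma g$. Jensen's inequality gives $(\Gamma g)^2\le\gamma\cdot\gamma P_\sigma(g^2)$. Appending $\sigma$ to $\sigma_1,\dots,\sigma_m$ absorbs the factor $\gamma P_\sigma$, so
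$$\|\Gamma g\|_\star\le\theta\|g\|_\star.\tag{13}$$

Write $v_k=\max_aQ^{\pi_k}(\cdot,a)$, and consider the nonnegative functions
$$w_k^m=\max_a|Q_k^{m+1}-T^{\pi_k}Q_k^m|(\cdot,a),\qquad u_k^m=\max_a|Q_k^m-Q^{\pi_k}|(\cdot,a),$$
$$h_k=(v_k-V^{\pi_{k+1}})^+,\qquad z_k=V^*-V^{\pi_k}.$$
They satisfy, pointwise,
$$u_k^{m+1}\le w_k^m+\Gamma u_k^m,\tag{14}$$
$$h_k\le2u_k^M+\Gamma h_k,\tag{15}$$
$$z_{k+1}\le h_k+\Gamma z_k.\tag{16}$$

Inequality (14) follows from $T^{\pi_k}Q_k^m-Q^{\pi_k}=\gamma P^{\pi_k}(Q_k^m-Q^{\pi_k})$.

For (15), let $a=\pi_{k+1}(x)$. This action maximizes $Q_k^M(x,\cdot)$, so $v_k(x)\le Q^{\pi_k}(x,a)+2u_k^M(x)$. Moreover, by (1) and $V^{\pi_k}\le v_k$,
$$Q^{\pi_k}(x,a)-V^{\pi_{k+1}}(x)=\gamma P(V^{\pi_k}-V^{\pi_{k+1}})(x,a)\le(\Gamma h_k)(x).$$
Add the two estimates and take the positive part.

For (16), note that (1) gives $V^*-v_k\le\max_a(Q^*-Q^{\pi_k})(\cdot,a)=\Gamma z_k$, and add $v_k-V^{\pi_{k+1}}\le h_k$.

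By (12), $\|w_k^m\|_\star\le\sqrt{L\Lambda}\,\eta$, both $\|u_k^1\|_\star$ and $\|z_1\|_\star$ are at most $2Q_{\max}$, and $\|h_k\|_\star$ is finite. Take seminorms in (14)–(16) and use (13). For $1\le k<K$,
$$\|u_k^M\|_\star\le\frac{\sqrt{L\Lambda}\,\eta}{1-\theta}+2\theta^{M-1}Q_{\max},\qquad \|h_k\|_\star\le\frac{2\|u_k^M\|_\star}{1-\theta},$$
and finally
$$\|z_K\|_\star\le\frac{\max_{1\le k<K}\|h_k\|_\star}{1-\theta}+2\theta^{K-1}Q_{\max}.$$
Substituting each bound into the next and using $1-\theta\ge(1-\gamma)/2$ gives (11). ∎

### C. Proof of the Main Result

*Proof:* By (5), $\alpha\le B$ and $1/\tau=64^2B^2\Lambda/(\pi_{\min}(1-\gamma)^6\epsilon^2)$. With $p=1+1/\kappa$, the right-hand side of (8) is at most $A\log^p(eN/\delta)$, where $A=O\big((d+1)(1+1/b)^{1/\kappa}\tau^{-2}\big)$. Since $\log^p(eN/\delta)=O(\sqrt N\log^p(e/\delta))$, condition (8) holds for all $N\ge N_0$, for some $N_0=O(A^2\log^{2p}(e/\delta))$. The implied constants depend only on $\kappa$ and $\bar\beta$.

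Work on the event of Lemma 2. For $k,m\ge1$ both $Q_k$ and $Q_k^m$ lie in $\mathcal F^L$, so Lemma 3 applies with $\eta=2\alpha$. By (5) and (6), each term of (11) is at most $\epsilon/2$. This proves (7).

For the three parts, recall that $Q^*-Q^{\pi_K}=\gamma Pz_K$. Jensen's inequality gives
$$|Q^*-Q^{\pi_K}|(x,a)\le\|z_K\|_{P(\cdot|x,a)},\qquad \|Q^*-Q^{\pi_K}\|_\rho\le\|z_K\|_{\rho P}.$$
It remains to check that the relevant distributions are $\Lambda$-covered.

(a) Every mixture of next-state distributions is at most $C(\nu)\nu$, and $C(\nu)\ge1$. Hence $\nu$ and all the $P(\cdot|x,a)$ are $\Lambda$-covered.

(b) The measure $\mu_m=(\rho P)P_{\sigma_1}\cdots P_{\sigma_m}$ is the state marginal of $\rho P^{\sigma_1}\cdots P^{\sigma_{m+1}}$, for any $\sigma_{m+1}$. Keeping one term of the series for $C_2$ gives
$$\gamma^m\mu_m\le\gamma^mc(m+1)\,\nu\le\frac{C_2(\rho,\nu)}{(1-\gamma)^2}\,\nu\le\Lambda\nu .$$

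(c) Given a measurable $E\subset\mathcal X$, let $\sigma$ be an optimal policy for the reward $r_E(x,a)=\mathbb I_{\{x\in E\}}$. The function $\gamma^mP^{\sigma_2}\cdots P^{\sigma_{m+1}}r_E$ is one of the nonnegative terms in the return of a non-stationary strategy. It is therefore at most the optimal return $(I-\gamma P^\sigma)^{-1}r_E$. Integrating against $\rho P^{\sigma_1}\le K(\rho)\rho$ gives
$$\gamma^m\mu_m(E)\le K(\rho)\,\rho(I-\gamma P^\sigma)^{-1}r_E\le\frac{K(\rho)K_\gamma(\rho)}{1-\gamma}\,\rho(E)\le\Lambda\nu(E).\qquad\blacksquare$$

## V. Discussion

### A. Smoothness Conditions

We first justify the two corrections.

**Proposition 4:** For every $\gamma\in(0,1)$ there are two problems that satisfy Assumptions 1–3, with $\mathcal F^L$ $0$-invariant, for which the following hold surely and for all $N,M,K$.

1. In the first, $C(\nu)=1$ but $\|V^*-V^{\pi_K}\|_\infty\ge1$.
2. In the second, $K(\rho),K_\gamma(\rho)\le2$ but $\|Q^*-Q^{\pi_K}\|_\rho=\gamma/(\sqrt2(1-\gamma))$.

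*Proof:* Take $\mathcal X=\{0,1\}$ and $L=2$. The reward is $1$ at $(0,a_1)$ and $(1,a_2)$, and $0$ otherwise. State $0$ is absorbing, the trajectory starts there, and $\pi_b$ is uniform. Thus $\nu$ is the point mass at $0$ and the $Z_t$ are independent.

Let $Q_0=0$, and let $\mathcal F$ consist of the constants bounded by $Q_{\max}=1/(1-\gamma)$. Both VC-dimensions equal $1$. The class is $0$-invariant because $\|\cdot\|_\nu$ sees only state $0$ and $T^\sigma$ preserves the bound $Q_{\max}$. We have $V^*\equiv1/(1-\gamma)$. However, $\pi_K$ takes the same action in both states, so it earns nothing in one of them, say $x$.

For the first problem, let state $1$ always lead to $0$. Then $C(\nu)=1$ and $V^*(x)-V^{\pi_K}(x)\ge1$.

For the second, let state $1$ be absorbing and $\rho$ uniform. The state marginal never changes, so $K(\rho),K_\gamma(\rho)\le2$. The difference $Q^*-Q^{\pi_K}$ equals $\gamma/(1-\gamma)$ at $x$ and $0$ at the other state. ∎

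The printed bound on $\|V^*-V^{\pi_K}\|_\infty$ does follow from (7) when all point masses are $\Lambda$-covered. This is the case if $\mathcal X$ is finite and $\nu$ gives every state mass at least $1/\Lambda$.

The proof of (b) uses only $\sup_m\gamma^mc(m+1)<\infty$. This allows $c(m)$ to grow like $\gamma^{-m}$, in which case $C_2$ and $C_3$ are infinite. The reason is that a change of measure in $L^2$ costs only $\sqrt{c(m)}$, which leaves a factor $\gamma^{m/2}$ for the contraction.

The uniform treatment has a price in (b). There the coefficient of $\eta$ in (11) is of order $\sqrt{LC_2}/(1-\gamma)^4$, while Lemma 7 of [1] has $2\gamma\sqrt{\max(C_2,C_3)}/(1-\gamma)^3$. The theorem of [1] does not specify this constant, but (14)–(16) recover it if desired.

To see this, let $\|g\|_{(j)}$ be the largest $L^2$ norm of $g$ under the measures $(\rho P)P_{\sigma_1}\cdots P_{\sigma_j}$. Choosing maximizing policies gives $\|\Gamma g\|_{(j)}\le\gamma\|g\|_{(j+1)}$ and $\|w_k^m\|_{(j)}\le\eta\sqrt{c(j+1)}$. Iterating the three inequalities yields
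$$\|Q^*-Q^{\pi_K}\|_\rho\le\gamma\|z_K\|_{(0)}\le2\gamma\eta\sum_{j\ge0}\tbinom{j+2}2\gamma^j\sqrt{c(j+1)}+\frac{6Q_{\max}\gamma^{\min\{K,M\}}}{(1-\gamma)^2}.$$
By Jensen's inequality the sum is at most $\sqrt{C_3}/(1-\gamma)^3$.

### B. Related Work

The algorithm, the assumptions and the idea of bounding the loss uniformly over $(f,Q,Q')$ come from [1]. The companion paper [2] develops the same tools in detail for a Bellman-residual algorithm.

Inequalities (15) and (16) are pointwise forms of the supremum-norm analysis of approximate policy iteration by Bertsekas and Tsitsiklis [5]. Munos [6] carried that analysis over to weighted norms by expanding pointwise bounds in products of kernels. The sharper coefficients of [7] and [8] are also obtained from such expansions.

The closest simple proof that we know is that of Chen and Jiang [9]. They run a recursion over all reachable distributions for fitted Q-iteration, with independent data and a finite class. They require a density bound that is uniform in time, essentially $\sup_mc(m)<\infty$, which finiteness of $C_2$ and $C_3$ does not imply. Our seminorm inserts the weights $\gamma^m$ into their worst case over distributions, and these weights let one argument cover (a), (b) and (c). The survey [10] discusses fitted policy iteration, also with independent data.

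For a single policy, the $\sqrt\gamma$-contraction in a discounted occupancy norm appears in the work of Hallak, Tamar and Mannor [11]. Van der Laan and Kallus [12] use it to analyse a reweighted form of fitted Q-evaluation. Building a common norm for a family of operators as a supremum over weighted products goes back to Rota and Strang [13], and Lee [14] applies such norms to finite-state Q-learning. Lemma 3 combines these ideas. We are not aware of an earlier use of this combination for fitted policy iteration.

The techniques in Lemma 2 are classical. Symmetrization with counting is due to Vapnik and Chervonenkis [15], and the rounding of function values can be found in [16]. Comparison of a mixing sequence with an independent one follows Yu [17]; see also [18]. The saving comes from counting the greedy actions together with the rounded values, so that no covering theory for partitions is needed.

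## VI. Conclusions

The finite-sample guarantee for value-iteration based fitted policy iteration, with its two necessary corrections, follows from one counting bound and one contraction. The proof also weakens the invariance and smoothness hypotheses, and it bounds the state-value loss under every covered initial distribution. We have not optimized the sample size, which by (8) is of order $\epsilon^{-4}$ up to logarithms. Nor do we settle the question in [1] of whether finiteness of $V_{\mathcal C_2}$ is necessary.
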